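\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{BREW: Near-Optimal Carbon-Aware Federated Learning\\ without Carbon Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model is to be trained on smooth non-convex losses held by $N$ data centers, before a deadline and within a hard carbon budget, while the carbon cost of using each center changes arbitrarily. For every carbon trace, we determine up to a factor $O(\log^{7/2}(2N))$ the smallest squared gradient norm that can be guaranteed by a deterministic policy that knows the whole trace and probes all gradients for free. We then attain this value, up to the same factor, with an online policy called BREW. It uses no forecast and never exceeds the budget, and its randomized version uses no probes either. The competitive ratio depends on neither the horizon nor the range of carbon intensities. In contrast, every online policy that selects centers without looking at the losses suffers the logarithmic penalty of online knapsack. Against randomized clairvoyant policies our guarantee holds with a further factor $O(Z^{5/2}\log(2N))$, where $Z\le N$ is the number of distinct cost sequences. The characterization also shows that green and carbon-intensive computation reinforce each other: combining them can be polynomially better than using either alone.
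\end{abstract}

\section{Introduction}

When training data cannot leave the region in which it was collected, the carbon footprint of training depends on which data centers work and when. Bian, Wang, Ren and Xu~\cite{cafe} formulated the resulting federated learning (FL) problem: select centers slot by slot, under a total carbon budget, without knowing future carbon intensities. Their method, CAFE, probes the gradients of all centers, scores subsets by a coreset utility, and controls spending with a virtual queue. Its guarantee concerns that utility rather than the trained model, and it permits some violation of the budget.

Two questions lie behind this formulation. \emph{How good a model can a given carbon budget buy? How much is lost by not knowing the future?} There are three obstacles to answering them.

\textbf{The Value of a Selection Is Not Given.} A center may be indispensable at one moment and replaceable at the next, depending on how far the model has moved since the center last worked. The right measure of value has to be derived from the learning problem.

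\textbf{The Budget Must Be Paced.} If costs vary by a factor $\theta$, online knapsack and one-way trading have competitive ratio $\Theta(\log\theta)$~\cite{oneway,knapsack}. This suggests that forecasts become more valuable without limit as the cleanest hours approach zero emissions.

\textbf{Centers Are Clean at Different Times.} A representative set of centers may never be cheap simultaneously. It must be assembled over time, without knowing which centers will stay expensive.

We answer both questions for smooth non-convex losses, at every level of data heterogeneity, up to a polylogarithmic factor in $N$. The contributions are as follows.

1. We define an explicit quantity $\cE(c,H)$ from the carbon trace $c$ and the budget $H$. No deterministic policy can guarantee a squared gradient norm below a constant times $\cE(c,H)$, even with perfect forecasts and free exact probes (Theorem~\ref{thm:lower}). Theorem~\ref{thm:grids} extends this to randomized policies, with a loss depending on the number of distinct cost sequences.

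2. We give an online policy, BREW (\underline{B}ids \underline{RE}gulated by \underline{W}ork done), whose error is $O(\log^{7/2}(2N))\,\cE(c,H)$ on every trace (Theorem~\ref{thm:upper}). It needs neither the horizon nor any bound on the costs. It bids for gradients in proportion to its recent progress, and the periods in which its bids fail certify that no competitor could have done much better.

3. We show that feedback from training is what removes the knapsack penalty. Without it the ratio is $\Omega(\log\theta)$, even for one center and with randomization (Theorem~\ref{thm:blind}).

\section{Related Works}

The selection rule of CAFE~\cite{cafe} builds on gradient coresets~\cite{craig} and diverse client selection~\cite{divfl}. Other carbon-aware FL systems train on excess renewable energy~\cite{fedzero} or combine carbon intensity with client scores~\cite{wilhelm,gao}. Competitive analyses of carbon-aware load shifting, such as~\cite{pause}, take the amount of work as given and obtain ratios that grow with the range of prices. Abernethy et al.~\cite{procure} buy data online at prices that depend on gradient norms, which is a precedent for our bids. They bound convex regret, and they tune the price scale using rough prior knowledge of the sequence.

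With uniform costs, recursive variance reduction~\cite{sarah,spider,page} finds a point with gradient norm $\varepsilon$ using $O(N+\sqrt N L\Delta/\varepsilon^2)$ component gradients. Peng, Tang and Jia~\cite{peng} recently proved the matching lower bound for individually smooth components and general randomized algorithms. Mohri et al.~\cite{mohri} study costs that differ between components but are known and constant in time. Tyurin~\cite{tyurin} gives tight time complexities when the speeds of workers vary arbitrarily; there is no budget in that model, and hence no decision about whether to use a worker. We know of no earlier characterization of the attainable error under time-varying costs and a budget, and of no earlier competitive ratio for non-convex training that is independent of the horizon and the cost range.

We use several known tools. Arranging gradient differences at nested scales comes from~\cite{snvrg}, and the binary-tree form appears in~\cite{tree}. The harmonic sums in our sampling rule are analogous to those of the marking algorithm~\cite{marking}. Our hard losses are zero-chains in the sense of~\cite{carmon}. Giving a link to components that will not be queried follows~\cite{ws}, and smoothly switching off the noise on earlier links follows~\cite{arjevani}.

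\section{System Model}

The data centers are $\cN=\{1,\dots,N\}$. Center $i$ holds a loss $f_i:\R^d\to\R$, and the training objective is $f=\frac1N\sum_i f_i$. Training starts at $w_0=0$. In an initial slot $0$, every center reports $\nabla f_i(0)$. This step is common to all policies and is not charged to the budget.

Each slot $t=1,\dots,T$ is one communication round. Let $V^{t}$ be the span of all gradients reported up to slot $t$. The round has three steps.
\begin{enumerate}
\item \textbf{Probing (optional).} A \emph{probing} policy may inspect the value and gradient of any $f_i$ at any points of $V^{t-1}$, at no cost.
\item \textbf{Selection.} The server sees the current costs and selects a set $\mathcal K^t\subseteq\cN$.
\item \textbf{Computation.} Each selected center reports its exact gradient at finitely many points of $V^{t-1}$ chosen by the server. BREW asks for at most two.
\end{enumerate}
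The output is a point $\hat w\in V^T$. Probed gradients may guide all selections and coefficients, but they do not enlarge $V^t$. This is the idealization used in the analysis of CAFE, where probes are treated as exact and only selected centers update the model.

\subsection{Carbon Footprint}

Selecting center $i$ in slot $t$ emits $c_i^t\ge0$, the product of its carbon intensity and the energy used for one round. The \emph{trace} $c=(c_i^t)$ is arbitrary and fixed in advance. Idle emissions do not depend on the policy, so the budget $H>0$ refers to the emissions caused by selection. The protocol refuses any selection that would violate
\begin{equation}\label{eq:budget}
\sum_{t=1}^T\sum_{i\in\mathcal K^t}c_i^t\le H .
\end{equation}

\subsection{Learning Performance}

The error of the output is $\|\nabla f(\hat w)\|^2$. Policies know parameters $L,\Delta>0$ and $\delta\in(0,\infty]$ for which the following hold.

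\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:div}
$\|\nabla f_i(w)-\nabla f(w)\|\le\delta$ for all $i$ and $w$.
\end{assumption}

Assumption~\ref{as:div} is the heterogeneity condition of~\cite{cafe}, and $\delta=\infty$ removes it. Let $\cF$ be the class of all such instances, in all finite dimensions. Throughout, $C$ denotes a universal constant that may change from line to line, and
\[
J=\lceil\log_2N\rceil+1 .
\]

\subsection{Problem Formulation}

A policy is \emph{clairvoyant} if it knows the whole trace. It is \emph{online} if in slot $t$ it knows only the costs up to slot $t$. We want an online policy whose error on every trace is close to
\[
\OPT(c,H)=\inf_{\text{policy}}\ \sup_{(f_i)\in\cF}\|\nabla f(\hat w)\|^2,
\]
where the infimum is over deterministic clairvoyant probing policies. The competitor thus chooses both the schedule and the optimization method with the trace in hand.

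\subsection{Offline Benchmark}

We describe $\OPT$ through the periods in which many centers stay expensive.

\begin{definition}\label{def:barrier}
A \emph{type} is a pair of integers $(n,k)$ with $1\le k\le n\le N$. Its \emph{length} is $\ell=N\sqrt k/n\ge1$. An interval $I$ of slots is an \emph{$(n,k)$-barrier at level $\lambda>0$} if there is a set $A$ of $n$ centers such that
\[
c_i^t>\lambda\ell/k\qquad\text{for all $i\in A$ and all slots $t\in I$ other than the last.}
\]
A \emph{cover} at level $\lambda$ is a partition of $\{1,\dots,T\}$ into barriers at that level, each with a specified type. Let $W$ be the sum of the lengths of these types. Let $\ell_{\max}$ be the largest length among those different from $(N,1)$, or $0$ if there are none. With the convention $\delta^2/0=\infty$, define
\begin{equation}\label{eq:E}
\cE(c,H)=\sup_{\lambda>0}\ \max_{\text{covers at level }\lambda}\ \min\Big\{\frac{L\Delta}{W+H/\lambda},\ \frac{\delta^2}{\ell_{\max}^2}\Big\}.
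\end{equation}
\end{definition}

Covers always exist, since a single slot is an $(N,1)$-barrier.

\textbf{Remark.} Suppose that the centers in $A$ hold $k$ different directions along which the model must move. Hiding these directions uses as much of the gap $\Delta$ as $\ell$ steps of gradient descent do. A policy can wait for the barrier to end, or pay about $\lambda\ell$ to select a coreset of about $k$ centers. So $W$ counts the steps obtainable by waiting, and $H/\lambda$ counts those obtainable by paying. The second term in~\eqref{eq:E} limits how much can be hidden when the centers are similar.

\section{Online Data Center Selection}

\subsection{Methodology}

The pacing rule is easiest to see when $N=1$. Run gradient descent with step $1/L$, and buy the next gradient whenever its cost is at most $H\|g\|^2/(2L\Delta)$, where $g$ is the latest gradient. The squared norms sum to at most $2L\Delta$, so the budget holds. Let $\varepsilon$ be the smallest norm seen. We made at most $2L\Delta/\varepsilon^2$ purchases, and every slot we rejected cost more than $H\varepsilon^2/(2L\Delta)$. Hence no schedule within budget contains more than $4L\Delta/\varepsilon^2$ purchases.

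With many centers, exact gradients of $f$ are too expensive. BREW takes steps
\[
w_j=w_{j-1}-\frac{v_{j-1}}{2L},\qquad v_0=\nabla f(0),
\]
where the estimate $v_j$ of $\nabla f(w_j)$ is produced by \emph{job} $j$. A job may last many slots, and the next job begins in the slot after it ends. If $v_0=0$ we output $w_0$, so assume $v_0\ne0$. Set
\[
\gamma=12J^{3/2},\qquad \kappa=\frac{H}{10^4\gamma J^2L\Delta},\qquad P=2^{J-1}\ge N .
\]
Let $q_j$ be the largest power of two that divides $j$ and is at most $P$.

\textbf{Bids.} Phase $r\ge0$ consists of the jobs in $\mathcal P_r=\{2^r,\dots,2^{r+1}-1\}$. These jobs bid at level $\lambda_r=\kappa\alpha_r$, where $\alpha_0=\|v_0\|^2$ and
\begin{equation}\label{eq:alpha}
\sigma_j^2=\alpha_r+\frac1{q_j}\sum_{s=j-q_j}^{j-1}\|v_s\|^2\quad(j\in\mathcal P_r),
\qquad
\alpha_{r+1}=2^{-r}\sum_{j\in\mathcal P_r}\Big(\|v_j\|^2+\frac{q_j\sigma_j^2}{4J}\Big).
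\end{equation}
All these numbers are positive. We call $\alpha_{r+1}$ the \emph{score} of phase $r$. The single iterate $w_0$ counts as a completed phase with score $\alpha_0$.

\textbf{Targets.} Job $j$ is \emph{fresh} if $q_j=P$ or $2\delta\le q_j\sigma_j$. It computes an estimate $\hat u$ of $\bar u=\frac1N\sum_iu_i$, where
\begin{equation}\label{eq:target}
\begin{array}{lll}
u_i=\nabla f_i(w_j), & v_j=\hat u & \text{if the job is fresh},\\[2pt]
u_i=\nabla f_i(w_j)-\nabla f_i(w_{j-q_j}), & v_j=v_{j-q_j}+\hat u & \text{otherwise}.
\end{array}
\end{equation}
The \emph{size} of the job is $Q_j=\gamma\min\{q_j,\,2\delta/\sigma_j\}$.

\subsection{Per-Slot Problem}

A job first buys one cheap reference vector. It then keeps a set $U$ of centers on which it has not yet decided. As $U$ shrinks, it raises its bid for the remaining centers and samples them more sparsely. Once $U$ is small enough, the reference stands in for all of its members. Algorithm~\ref{alg} gives the rule, in which
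\[
k(n)=\min\{n,\ (Q_jn/N)^2\}.
\]

\begin{algorithm}[h]
\caption{Job $j$ of BREW, in phase $r$}\label{alg}
\begin{algorithmic}[1]
\State Wait for a slot in which some center $i_0$ costs at most $\lambda_r$, and select $i_0$.
\State Set $\hat u\gets u_{i_0}$ and $U\gets\cN\setminus\{i_0\}$. If the loop below is entered, it starts in the next slot.
\While{$n:=|U|>N/Q_j$}
  \If{some $i\in U$ costs at most $\lambda_rQ_j/k(n)$ in the current slot}
    \State Remove the smallest such $i$ from $U$, and put $p=k(n)/n$.
    \State With probability $p$, select $i$ and add $(u_i-u_{i_0})/(pN)$ to $\hat u$.\label{line:coin}
  \Else
    \State Go to the next slot.
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\textbf{Randomized Version.} Line~\ref{line:coin} uses independent coins, and nothing is probed. The decisions within a slot do not depend on the vectors bought in that slot, so they form a single selection $\mathcal K^t$.

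\textbf{Probing Version.} Probes let us replace the coins by the method of conditional expectations. Let
\[
M=\sum_{i\text{ removed}}\Big(\frac{\xi_i}{p_i}-1\Big)\frac{u_i-u_{i_0}}N,
\]
where $\xi_i\in\{0,1\}$ indicates selection and $p_i$ is the value of $p$ used for $i$. If $p=1$, select $i$. Otherwise make the decision that gives the smaller value of
\begin{equation}\label{eq:psi}
\Psi=\|M\|^2+\frac{\sigma_j^2}{\gamma^2\lambda_rQ_j}\cdot(\text{carbon spent in the loop so far}).
\end{equation}

\textbf{Output.} BREW stops at the deadline, or when a selection would violate~\eqref{eq:budget}. It takes the completed phase with the smallest score. The randomized version outputs a uniformly random iterate of that phase. The probing version outputs the iterate of that phase with the smallest gradient norm.

\subsection{Performance Analysis}

We begin with two facts about a single job, ignoring the budget. Write $\E_j$ for expectation given everything before job $j$.

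\begin{proposition}\label{prop:job}
Let job $j\in\mathcal P_r$ run to completion. Let $z_j=\hat u-\bar u$ be its error, let $\mathrm{cost}_j$ be its carbon, and put $X_j=\gamma^2\|z_j\|^2/(6J\sigma_j^2)$. Then
\[
\E_j[X_j^2]\le1,\qquad \E_j[\mathrm{cost}_j]\le3\gamma Jq_j\lambda_r .
\]
In the probing version both bounds hold without the expectation.
\end{proposition}

\begin{proposition}\label{prop:cover}
Let $j\in\mathcal P_r$ and $0<\lambda\le\lambda_r/8$. The slots up to $T$ occupied by job $j$ can be partitioned into barriers at level $\lambda$: at most two of type $(N,1)$, and at most $J$ others, each of length at most $Q_j$.
\end{proposition}

The proofs are in Appendices~\ref{app:job} and~\ref{app:cover}. They lead to the main guarantee.

\begin{theorem}\label{thm:upper}
For every trace, every budget and every instance in $\cF$, BREW respects the budget and
\[
\|\nabla f(\hat w)\|^2\le CJ^{7/2}\,\cE(c,H).
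\]
The error bound holds always for the probing version, and with probability at least $9/10$ for the randomized version.
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

\begin{theorem}\label{thm:lower}
For every trace and every budget, $\OPT(c,H)\ge\cE(c,H)/C$. Dimension $(N+1)(T+1)$ suffices.
\end{theorem}
\begin{proof} See Appendices~\ref{app:hard} and~\ref{app:lower}. \end{proof}

\begin{corollary}\label{cor}
On every trace, $\cE/C\le\OPT\le CJ^{7/2}\cE$. The error of BREW is at most $CJ^{7/2}\,\OPT$, in the sense of Theorem~\ref{thm:upper}.
\end{corollary}

\textbf{Remark.} The ratio is free of $T$, $H$, $L$, $\Delta$, $\delta$ and the costs, which may be zero or arbitrarily large. For a fixed set of data centers, perfect forecasts improve the worst-case guarantee by at most a constant factor.

To compare with randomized competitors, say that a trace has $Z$ \emph{grids} if the centers can be split into $Z$ classes whose members have identical cost sequences. Every trace has at most $N$ grids. The number is much smaller when, for example, the $f_i$ are equal data shards stored at a few sites.

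\begin{theorem}\label{thm:grids}
For every trace with $Z$ grids and every budget, there is one instance in $\cF$ on which every run of every policy has
\[
\|\nabla f(\hat w)\|^2\ge\frac{\cE(c,H)}{CZ^{5/2}J}.
\]
This includes randomized clairvoyant probing policies, even if they are told the losses in advance.
\end{theorem}
\begin{proof} See Appendix~\ref{app:grids}. \end{proof}

Thus the ratio of BREW against all policies is $O(Z^{5/2}J^{9/2})$, again independent of the horizon and the cost range. Our last result shows that a scheduler working separately from the optimizer cannot have this property. Call a policy \emph{loss-blind} if its selections depend only on the costs, the known parameters and its coins.

\begin{theorem}\label{thm:blind}
Let $N=1$ and $T=4^b$ for an integer $b\ge1$. For every loss-blind online policy there are a trace with costs in $[4^{-b}H,2H]$ and an instance in $\cF$ on which, with probability at least $1/2$,
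\[
\|\nabla f(\hat w)\|^2\ge \frac bC\,\OPT(c,H).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:blind}. \end{proof}

\section{Worked Examples}

We evaluate~\eqref{eq:E} on two traces with costs in $\{0,1\}$, taking $\delta=\infty$. On such a trace, a barrier with more than one slot requires
\begin{equation}\label{eq:ex}
\lambda<k/\ell\le\sqrt k\le\min\{\ell,\sqrt N\}.
\end{equation}

\subsection{Constant Carbon Intensity}

Let all costs equal $1$ and let $H\ge1$. A cover by single slots has $W\ge T$, with equality for type $(N,1)$. By~\eqref{eq:ex}, any other cover has $W+H/\lambda\ge\lambda+H/\lambda$ with $\lambda<\sqrt N$. Conversely, the whole horizon is an $(N,k)$-barrier at level $\sqrt k/2$, and we may take $k=\min\{N,\lceil H\rceil\}$. Hence
\[
\cE=\Theta\bigg(\frac{L\Delta}{\min\{T,\ \sqrt H+H/\sqrt N\}}\bigg).
\]
For $H\ge N$ and a long horizon, this is the known finite-sum rate~\cite{spider,peng}.

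\subsection{Following the Sun}

Let $N$ be even. Split the centers into two equal halves, and time into $D$ periods of at least $\sqrt N+1$ slots each. The halves take turns having cost $0$ for a period, while the other half has cost $1$. Then
\begin{equation}\label{eq:sun}
\cE=\Theta\bigg(\frac{L\Delta}{\sqrt{DH}}\bigg)\qquad\text{for }D\le H\le ND .
\end{equation}
Indeed, each period is an $(N/2,k)$-barrier at level $\sqrt k/4$. Taking $k=\lceil H/(2D)\rceil$ gives $W+H/\lambda=O(\sqrt{DH})$. Conversely, the slots of any barrier, other than its last, lie within one period. So each period either contains the first slot of a barrier with several slots, or contains at least $\sqrt N$ single-slot barriers. By~\eqref{eq:ex}, every cover has $W+H/\lambda\ge D\min\{\lambda,\sqrt N\}+H/\lambda\ge\sqrt{DH}$.

The effective number of steps is therefore the geometric mean of the number of green periods and the budget. Take $D\ge\sqrt N$ and $H=D\sqrt N$. Using only zero-carbon slots gives $O(D)$ effective steps, as the cover with $k=1$ shows. Spending $H$ at constant cost $1$ also gives $O(D)$. Using both gives $N^{1/4}D$, up to logarithms. Here $Z=2$, so~\eqref{eq:sun} is the optimal rate, up to logarithms in $N$, for randomized policies as well.

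\section{Conclusion}

The barriers of a carbon trace determine how well a non-convex model can be trained on it, and an online policy attains this rate up to a polylogarithmic factor in the number of centers. The results concern worst-case losses, exact local gradients and policies that stay in the span of reported gradients. The constants have not been optimized, and we make no empirical claim. Two questions remain open: whether any dependence on $N$ is needed in Corollary~\ref{cor}, and whether the factor polynomial in $Z$ can be removed from Theorem~\ref{thm:grids}.

\appendix

\section{Proof of Proposition~\ref{prop:job}}\label{app:job}

Drop the index $j$ and put $\tau=\sigma/\gamma$. Given the past, the order and times in which centers leave $U$ do not depend on the coins of this job. Each value of $n$ is used for at most one removal, and $\sum_{n\le N}1/n\le J$. The removal at size $n$ has expected cost at most
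\begin{equation}\label{eq:stepcost}
\frac{k(n)}n\cdot\frac{\lambda_rQ}{k(n)}=\frac{\lambda_rQ}{n}.
\end{equation}

If $Q>N$, then every $p$ equals $1$ and the loop ends with $U=\emptyset$. In both versions $z=0$ and the cost is at most $\lambda_r(1+JQ)\le3\gamma Jq\lambda_r$.

Now let $Q\le N$. We claim that $\|u_i-u_{i_0}\|\le Q\tau$ for all $i$. If $2\delta\le q\sigma$, the job is fresh and $Q\tau=2\delta$, so this follows from Assumption~\ref{as:div}. Otherwise $Q=\gamma q\le N$, so $q<P$ and the job is not fresh. Smoothness and Cauchy--Schwarz then give
\[
\|u_i\|\le L\|w_j-w_{j-q}\|\le\tfrac12\sum_{s=j-q}^{j-1}\|v_s\|\le\tfrac12q\sigma=\tfrac12Q\tau,
\]
which proves the claim. At the end of the loop, $z=M-\frac1N\sum_{i\in U}(u_i-u_{i_0})$ and $|U|\le N/Q$. Hence
\[
\|z\|\le\|M\|+\tau .
\]

Let $\zeta_n$ be the increment of $M$ at size $n$ when a coin is used. It has mean zero, and it vanishes if $p=1$. Otherwise $p=Q^2n/N^2$, and since $n>N/Q$,
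\begin{equation}\label{eq:stepvar}
\E\|\zeta_n\|^2\le\frac{(Q\tau)^2}{pN^2}=\frac{\tau^2}n,\qquad \|\zeta_n\|\le\frac{Q\tau}{pN}=\frac{N\tau}{Qn}\le\tau .
\end{equation}

In the randomized version the increments are independent, so
\[
\E\|M\|^4\le3\Big(\sum_n\E\|\zeta_n\|^2\Big)^2+\sum_n\E\|\zeta_n\|^4\le4J^2\tau^4 ,
\]
and the expected cost of the loop is at most $\lambda_rQJ$.

In the probing version, \eqref{eq:stepcost} and~\eqref{eq:stepvar} show that a coin would increase $\Psi$ by at most $2\tau^2/n$ in expectation. The better decision does no worse. So $\Psi\le2J\tau^2$ at the end, which gives $\|M\|^4\le4J^2\tau^4$ and a loop cost of at most $2\lambda_rQJ$.

In both versions, Minkowski's inequality gives $(\E\|z\|^4)^{1/2}\le(\sqrt{2J}+1)^2\tau^2\le6J\tau^2$. The expected cost, including the reference, is at most $\lambda_r(1+2JQ)\le3\gamma Jq\lambda_r$. \qed

\section{Proof of Proposition~\ref{prop:cover}}\label{app:cover}

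Before the reference is bought, all centers cost more than $\lambda_r$. So the slots up to and including that purchase, truncated at $T$, form an $(N,1)$-barrier. The slot in which the loop ends, if there is one, is an $(N,1)$-barrier by itself.

At the end of any other slot $t$ of the job, the set $U$ has some size $n_t>N/Q_j$, and all its members satisfy $c_i^t>\lambda_rQ_j/k(n_t)$. Group these slots by the value of $\lfloor\log_2n_t\rfloor$. Since $U$ only shrinks, this gives at most $J$ intervals.

Fix one interval. Let $A$ be the set $U$ at its end, and put $n=|A|$ and $k=\lfloor k(n)\rfloor$. Then $1\le k\le n$, and the type $(n,k)$ has length $\ell=N\sqrt k/n\le Q_j$. Throughout the interval $A\subseteq U$ and $n_t<2n$, so $k(n_t)\le4k(n)\le8k$. Every $i\in A$ therefore has $c_i^t>\lambda_rQ_j/(8k)\ge\lambda\ell/k$ in every slot of the interval. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

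Extend the trace by zero costs after slot $T$, and let BREW run forever with no budget check. Every job then finishes. If this run emits at most $H$ in total, the actual run agrees with it up to slot $T$. We analyze the extended run. In the probing version the expectations below are trivial.

\textbf{Step 1: the tree.} The number $q_j$ takes at most $J$ values. For each value $q\le2^r$, the phase $\mathcal P_r$ contains $2^r/q$ multiples of $q$, and larger values do not occur in it. Thus
\begin{equation}\label{eq:sumq}
\sum_{j\in\mathcal P_r}q_j\le J2^r .
\end{equation}
Let $e_j=v_j-\nabla f(w_j)$. By~\eqref{eq:target}, $e_j=z_j$ for a fresh job and $e_j=z_j+e_{j-q_j}$ otherwise, with $e_0=0$. Each step of this recursion clears the lowest nonzero binary digit of the index, and it stops at $0$ or, at the latest, at a multiple of $P$. So $e_j$ is a sum of at most $J$ vectors $z_a$, each with $a$ in the phase of $j$ and $a\le j<a+q_a$. Consequently
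\begin{equation}\label{eq:tree}
\sum_{j\in\mathcal P_r}\|e_j\|\le\sum_{j\in\mathcal P_r}q_j\|z_j\|,
\qquad
\sum_{j\in\mathcal P_r}\|e_j\|^2\le J\sum_{j\in\mathcal P_r}q_j\|z_j\|^2 .
\end{equation}
By the choice of $\gamma$, we have $\|z_j\|^2=\sigma_j^2X_j/(24J^2)$.

\textbf{Step 2: progress pays for the bids.} Define
\[
G_R=\sum_{j=0}^{2^{R+1}-1}\|v_j\|^2,\qquad S_R=\sum_{j=1}^{2^{R+1}-1}q_j\sigma_j^2,\qquad B_R=\sum_{r=0}^R2^r\alpha_r .
\]
The segments $[j-q_j,j)$ with a common value of $q_j$ are disjoint. So~\eqref{eq:alpha} and~\eqref{eq:sumq} give
\[
S_R\le J(B_R+G_R),\qquad B_{R+1}\le2G_R+\frac{S_R}{2J}.
\]
Since $B_R\le B_{R+1}$, it follows that $B_{R+1}\le5G_R$ and $S_R\le6JG_R$.

Smoothness and the inequality $2\langle\nabla f(w_j),v_j\rangle\ge\|v_j\|^2-\|e_j\|^2$ yield
\[
f(w_{j+1})\le f(w_j)-\frac{\|v_j\|^2}{8L}+\frac{\|e_j\|^2}{4L}.
\]
Sum over $j<2^{R+1}$ and apply~\eqref{eq:tree}. The number $\sigma_j$ is determined before job $j$, and $\E_jX_j\le1$. Hence
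\[
\E G_R\le8L\Delta+\frac{\E S_R}{12J}\le8L\Delta+\frac12\E G_R .
\]
Only finitely many coins are involved, so $\E G_R$ is finite, and therefore at most $16L\Delta$. Put $B=\sum_{r\ge0}2^r\alpha_r$. Using Proposition~\ref{prop:job} and~\eqref{eq:sumq}, we obtain
\begin{equation}\label{eq:B}
\E B\le80L\Delta,\qquad \E\sum_j\mathrm{cost}_j\le3\gamma J^2\kappa\,\E B\le0.024\,H .
\end{equation}

\textbf{Step 3: all scores are reliable at once.} Let $Y_r=(J2^r)^{-1}\sum_{j\in\mathcal P_r}q_jX_j$. By~\eqref{eq:tree} and Cauchy--Schwarz,
\[
2^{-r}\sum_{j\in\mathcal P_r}\|e_j\|\le\Big(\frac{Y_r}{24J2^r}\sum_{j\in\mathcal P_r}q_j\sigma_j^2\Big)^{1/2}\le\sqrt{Y_r\alpha_{r+1}} .
\]
The mean of $\|v_j\|$ over the phase is at most $\sqrt{\alpha_{r+1}}$. Thus
\begin{equation}\label{eq:score}
2^{-r}\sum_{j\in\mathcal P_r}\|\nabla f(w_j)\|\le\big(1+\sqrt{Y_r}\big)\sqrt{\alpha_{r+1}} .
\end{equation}
In the probing version $Y_r\le1$. In the randomized version $Y_r\le1+Y_r'$, where
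\[
Y'_r=(J2^r)^{-1}\sum_{j\in\mathcal P_r}q_j(X_j-\E_jX_j).
\]
This is a sum of martingale differences. By Proposition~\ref{prop:job} and~\eqref{eq:sumq},
\[
\sum_{r\ge0}\E (Y_r')^2\le\sum_{r\ge0}\frac{\sum_{j\in\mathcal P_r}q_j^2}{J^24^r}\le\sum_{r\ge0}\frac{\min\{1,P2^{-r}\}}{J}=\frac{J+1}J\le2 .
\]
So $\sup_rY_r\le11$ except with probability $0.02$.

Together with~\eqref{eq:B} and Markov's inequality, this shows that, except with probability $0.064$,
\begin{equation}\label{eq:good}
\sum_j\mathrm{cost}_j\le H,\qquad B\le4000L\Delta,\qquad \sup_rY_r\le11 .
\end{equation}
In the probing version~\eqref{eq:good} always holds. Assume it from now on.

Let $R$ be the first phase not completed by slot $T$, and let $\alpha=\min_{r\le R}\alpha_r$. This is the score of the phase used for the output. By~\eqref{eq:score}, the mean gradient norm in that phase is at most $5\sqrt\alpha$; for the phase $\{w_0\}$ this is immediate. Hence $\|\nabla f(\hat w)\|\le250\sqrt\alpha$. In the randomized version this last step fails with conditional probability at most $0.02$, so the total failure probability is below $1/10$.

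\textbf{Step 4: the run provides a cover.} Every slot up to $T$ belongs to a job of some phase $r\le R$, and these phases have $\lambda_r\ge\kappa\alpha$. Proposition~\ref{prop:cover} therefore gives a cover at level $\lambda=\kappa\alpha/8$ with
\[
W\le\sum_{r\le R}\sum_{j\in\mathcal P_r}(2+J\gamma q_j)\le3\gamma J^2\sum_{r\le R}2^r\le\frac{3\gamma J^2B}{\alpha},
\qquad
\frac H\lambda=\frac{8\cdot10^4\,\gamma J^2L\Delta}{\alpha}.
\]
These jobs have $\sigma_j^2\ge\alpha$, so $\ell_{\max}\le2\gamma\delta/\sqrt\alpha$. By~\eqref{eq:E} and~\eqref{eq:good},
\[
\cE(c,H)\ge\min\Big\{\frac{\alpha}{C\gamma J^2},\ \frac{\alpha}{4\gamma^2}\Big\}\ge\frac{\alpha}{CJ^{7/2}} .
\]
Combining this with Step 3 proves the theorem. \qed

\section{The Hard Losses}\label{app:hard}

A \emph{link} is a pair $(A,k)$ with $A\subseteq\cN$ and $1\le k\le|A|$. It has the type $(|A|,k)$ and the length of that type. Take a finite sequence of links $(A_r,k_r)$, $r=1,2,\dots$, with lengths $\ell_r$. Fix $m\ge1$ that is at least the length of every link whose type is not $(N,1)$. Split $A_r$ into $k_r$ groups $A_{r,e}$, each of size at least $|A_r|/(2k_r)$.

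Link $r$ has coordinates $y_r\in\R$ and $x_r\in\R^{k_r}$. The vector $w$ consists of these and possibly some unused coordinates.

Let $\chi$ be the nondecreasing $C^2$ function equal to $0$ for $u\le0$, to $10u^3-15u^4+6u^5$ on $[0,1]$, and to $1$ for $u\ge1$. Let $\phi(u)=\chi((u+2)/4)$. Then $\phi'\ge1/4$ on $[-1,1]$ and $\phi'(0)<1/2$. Put $g_0=1$ and
\begin{align*}
g_r&=\chi\Big(\frac4{k_r}\sum_e\chi\big(\sqrt{k_r}\,x_{r,e}\big)-2\Big), &
\eta_r&=\chi(2y_r/\ell_r-1),\\
\rho_r&=\int_0^{y_r}\chi(u)\chi(\ell_r+1-u)\,du, &
s_r&=\chi\Big(2-m^{-2}\sum_{r'>r}y_{r'}^2\Big).
\end{align*}
With the minimum taken coordinatewise, define
\begin{equation}\label{eq:F}
F(w)=\tfrac12\|\min(w,0)\|^2-\sum_r\Big[g_{r-1}\phi(y_r)+\rho_r+\frac{\eta_r}{k_r}\sum_e\phi\big(\sqrt{k_r}\,x_{r,e}\big)\Big].
\end{equation}
The loss of center $i$ is $F_i=F+\sum_rs_rh_{i,r}$, where
\[
h_{i,r}=\eta_r\ell_r\sum_ea_{i,r,e}\sin\frac{x_{r,e}}{\ell_r},
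\qquad
a_{i,r,e}=\frac{\phi'(0)}{\sqrt{k_r}}\Big(1-\frac{N\,\mathbf 1\{i\in A_{r,e}\}}{|A_{r,e}|}\Big).
\]
Since $\sum_ia_{i,r,e}=0$, the mean of the $F_i$ is $F$.

In a run of a policy, a coordinate \emph{opens} in the first slot in which it is nonzero in a reported gradient. Points of $V^t$ vanish on coordinates that have not opened. Link $r$ is \emph{passed} in the first slot at whose end more than half of the coordinates of $x_r$ are open. Link $0$ counts as passed in slot $-1$.

\begin{lemma}\label{lem:hard}
There is a universal constant $C_0$ for which the following hold.
\begin{enumerate}
\item[(a)] Each $\nabla F_i$ is $C_0$-Lipschitz, $\|\nabla F_i-\nabla F\|\le C_0m$, and $F(0)-\inf F\le4\sum_r\ell_r$. If all links have type $(N,1)$, then $F_i=F$.
\item[(b)] If some link is not passed by slot $T$, then $\|\nabla F\|\ge1/8$ on $V^T$.
\item[(c)] Coordinates of $x_r$ open at least two slots after link $r-1$ is passed. Up to and including the slot in which link $r$ is passed, $x_{r,e}$ can be opened only by a center in $A_{r,e}$.
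\item[(d)] If link $r$ is not passed by slot $t$, the values and gradients of the $F_i$ on $V^t$ do not depend on the presence or choice of later links.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $r$th bracket in~\eqref{eq:F} lies in $[0,\ell_r+3]$, which gives the bound on the gap. For $\psi\in\{\chi,\phi\}$, the map $x\mapsto k^{-1}\sum_e\psi(\sqrt k\,x_e)$ has value, gradient norm and Hessian norm bounded independently of $k$. Since $\ell_r\ge1$, each bracket has Hessian norm at most $C$. Brackets of equal parity involve disjoint variables, and the first term of $F$ has a $1$-Lipschitz gradient. So $\nabla F$ is $C$-Lipschitz.

For type $(N,1)$ we have $h_{i,r}=0$. In general, $\sum_e|a_{i,r,e}|\le\frac12(\sqrt{k_r}+2\ell_r)\le2\ell_r$. Differentiation gives
\[
|h_{i,r}|\le2\ell_r^2,\quad \|\nabla h_{i,r}\|\le C\ell_r,\quad \|\nabla^2h_{i,r}\|\le C,\quad
\|\nabla s_r\|\le\frac Cm,\quad \|\nabla^2s_r\|\le\frac C{m^2}.
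\]
Call $r$ \emph{active} at $w$ if its type is not $(N,1)$, $y_r>\ell_r/2$, and $\sum_{r'>r}y_{r'}^2<2m^2$. For other $r$, the product $s_rh_{i,r}$ and its first two derivatives vanish at $w$. The first active link has length at most $m$, and the later ones have $\sum\ell_r^2\le4\sum y_r^2\le8m^2$. Thus
\[
\sum_{r\text{ active}}\ell_r^2\le9m^2 .
\]
The $h_{i,r}$ for different $r$ involve disjoint variables. Summing over active $r$, both $\sum s_r\nabla h_{i,r}$ and $\sum h_{i,r}\nabla s_r$ therefore have norm at most $Cm$. In the Hessian, $\sum s_r\nabla^2h_{i,r}$ is block diagonal with norm at most $C$, and $\|\sum h_{i,r}\nabla^2s_r\|\le C$. The cross term $\sum\nabla h_{i,r}\nabla s_r^{\top}$ has squared Frobenius norm $\sum\|\nabla h_{i,r}\|^2\|\nabla s_r\|^2\le C$. This proves (a).

(b) Every term of $F$ is nonincreasing in every coordinate, so their contributions to a partial derivative cannot cancel. An unpassed link has $g_r=0$ on $V^T$. Given $w\in V^T$, let $r$ be the first index with $g_r<1$, so that $g_{r-1}=1$.

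Suppose $y_r<\ell_r$. Then $\partial F/\partial y_r\le-1/4$. This comes from the quadratic term if $y_r\le-1$, from $\phi(y_r)$ if $|y_r|\le1$, and from $\rho_r$ if $1\le y_r<\ell_r$.

Suppose instead $y_r\ge\ell_r$, so that $\eta_r=1$. Since $g_r<1$, more than $k_r/4$ indices $e$ have $\sqrt{k_r}\,x_{r,e}<1$. For each of them $\partial F/\partial x_{r,e}\le-1/(4\sqrt{k_r})$, by the quadratic term or by the last term of the bracket. So $\|\nabla F(w)\|\ge1/8$.

(c) If $y_r=0$, then $\partial F_i/\partial y_r=-g_{r-1}\phi'(0)$. So $y_r$ opens only after the slot in which link $r-1$ is passed. If $x_{r,e}=0$, then $\chi'(0)=0$ gives
\[
\frac{\partial F_i}{\partial x_{r,e}}=\eta_r\Big(s_ra_{i,r,e}-\frac{\phi'(0)}{\sqrt{k_r}}\Big).
\]
This vanishes when $y_r=0$, which proves the first claim. By induction, all coordinates of later links stay closed while link $r$ is unpassed. On the current span we then have $s_r=1$, and the derivative vanishes for $i\notin A_{r,e}$.

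(d) On $V^t$ we have $g_r=0$ and $\nabla g_r=0$, and all later coordinates are zero. So the terms of later links vanish together with their gradients. The functions $s_{r'}$ depend on those coordinates only through their squares, so their values and gradients are also unaffected.
\end{proof}

\textbf{Scaling.} Suppose that $\sum_r\ell_r\le\Lambda$, and that every link whose type is not $(N,1)$ has length at most $m_0$, where $m_0=0$ or $m_0\ge1$. Take $m=\max\{1,m_0\}$ and
\begin{equation}\label{eq:scale}
\varepsilon^2=\min\Big\{\frac{L\Delta}{4C_0\Lambda},\ \frac{\delta^2}{C_0^2m_0^2}\Big\},
\qquad
f_i(w)=\frac{C_0\varepsilon^2}{L}\,F_i\Big(\frac{Lw}{C_0\varepsilon}\Big).
\end{equation}
By (a), this instance belongs to $\cF$. Parts (c) and (d) are unchanged. By (b), any run that leaves a link unpassed has error at least $\varepsilon^2/64$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

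Fix a deterministic policy and a cover at level $\lambda$, and put $K=W+H/\lambda$. Fix the scaling~\eqref{eq:scale} in advance, with $\Lambda=2K$ and $m_0=\ell_{\max}$.

We choose the links while running the policy. When link $r-1$ is passed in slot $t$, let link $r$ be the pair $(A,k)$ of the barrier that contains slot $t+2$. If $t+2>T$, use $(\cN,1)$. In particular, link $1$ comes from the barrier containing slot $1$. By Lemma~\ref{lem:hard}(c) there are at most $T+1$ links, so we may reserve $N+1$ coordinates for each in advance. By Lemma~\ref{lem:hard}(d), adding a link changes no earlier probe or report. The constructed run is therefore the run of the policy on the final instance. Its last link is unpassed.

It remains to check that $\sum_r\ell_r\le2K$. Consider a link of length $\ell$ taken from a barrier $I$.

Suppose it is passed before the last slot of $I$. By Lemma~\ref{lem:hard}(c), more than $k/2$ distinct centers of $A$ were selected to open its coordinates, all in slots of $I$ other than the last. This cost more than $(k/2)(\lambda\ell/k)=\lambda\ell/2$. Different links are charged for disjoint sets of slots. So these links have total length at most $2H/\lambda$.

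Otherwise it is the last link taken from $I$. These links have total length at most $W$.

At most one further link, of length $1$, is added because $t+2>T$. Since $W\ge1$, the total is at most $W+2H/\lambda+1\le2K$. The instance thus belongs to $\cF$, and the error is at least
\[
\frac1C\min\Big\{\frac{L\Delta}{K},\ \frac{\delta^2}{\ell_{\max}^2}\Big\}.
\]
Taking the supremum over levels and covers finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:grids}}\label{app:grids}

Fix a cover at level $\lambda$ and put $K=W+H/\lambda$. The links can no longer be chosen in response to the run. Instead, we make every useful link recur regularly in one fixed chain.

\textbf{A short list of links.} To a barrier of type $(N,1)$, assign the link $(\cN,1)$. Consider any other barrier, with set $A$, type $(n,k)$ and length $\ell$. Some grid $A'$ meets $A$ and has $|A'|\ge n/Z$. All members of $A'$ satisfy the cost bound of the barrier. Let $k'$ be the largest power of two not exceeding $\min\{k,|A'|\}$, and assign the link $(A',k')$. Then $k/(2Z)\le k'\le k$, and the length $\ell'$ of this link satisfies
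\begin{equation}\label{eq:grid}
\ell'\le Z\ell\sqrt{k'/k}\le Z\ell,
\qquad
\frac{k'}2\cdot\frac{\lambda\ell}k\ge\frac{\lambda\ell'}{2Z}\sqrt{\frac{k'}k}\ge\frac{\lambda\ell'}{3Z^{3/2}} .
\end{equation}
These inequalities also hold for type $(N,1)$. At most $ZJ+1\le2ZJ$ distinct links are assigned.

\textbf{The chain.} Place a copy of each assigned link at every multiple of its length in the interval $(0,4Z^{3/2}K]$. Order all copies by position, breaking ties arbitrarily. The total length is at most $\Lambda=8Z^{5/2}JK$. Scale this chain by~\eqref{eq:scale} with $m_0=Z\ell_{\max}$.

\textbf{No run finishes it.} In any run, links are passed in order and in distinct slots. Call the position of the last passed link the \emph{frontier}; it starts at $0$. Suppose that during a barrier $I$ the frontier advances by $D_I$ and the run emits $H_I$. Let $\ell'$ be the length of the link assigned to $I$. At least $D_I/\ell'-1$ copies of this link are passed during $I$. Apart from the first and the last, each is opened and passed entirely within the slots of $I$ other than its last. By Lemma~\ref{lem:hard}(c) and~\eqref{eq:grid},
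\[
H_I\ge\Big(\frac{D_I}{\ell'}-3\Big)\frac{\lambda\ell'}{3Z^{3/2}},
\qquad\text{so}\qquad
D_I\le3\ell'+\frac{3Z^{3/2}H_I}{\lambda}.
\]
Summing over barriers, the final frontier is at most $3ZW+3Z^{3/2}H/\lambda\le3Z^{3/2}K$. Every link has length at most $ZK$, so some copy lies beyond this position and is unpassed. The error is therefore at least
\[
\frac1C\min\Big\{\frac{L\Delta}{Z^{5/2}JK},\ \frac{\delta^2}{Z^2\ell_{\max}^2}\Big\}.
\]
Choose a level and a cover that attain at least half of the supremum in~\eqref{eq:E}. \qed

\section{Proof of Theorem~\ref{thm:blind}}\label{app:blind}

We use the usual falling-price instance of online knapsack. For $s=b,\dots,2b-1$, let block $s$ consist of $2^s$ slots of cost $2^{-s}H$. Trace $s$ consists of blocks $b,\dots,s$, followed by slots of cost $2H$ up to $T=4^b$. Running gradient descent in block $s$ shows that $\OPT\le2L\Delta/2^s$ on this trace.

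Let $\mu_s$ be the expected number of purchases that the policy makes in block $s$. Since the policy is online and loss-blind, $\mu_s$ is the same for all losses and all traces containing that block. The budget on trace $2b-1$ gives $\sum_s2^{-s}\mu_s\le1$. Hence
\[
\sum_{s=b}^{2b-1}2^{-s}\sum_{s'\le s}\mu_{s'}\le2 .
\]
So on some trace $s$ the expected number of purchases is at most $2^{s+1}/b$. With probability at least $1/2$, there are at most $2^{s+2}/b$ of them.

Take a chain of $\Lambda=\lfloor2^{s+2}/b\rfloor+1\le5\cdot2^s/b$ links of type $(1,1)$, scaled by~\eqref{eq:scale} with $m_0=0$. By Lemma~\ref{lem:hard}(c), each link needs its own purchase. With probability at least $1/2$, some link therefore stays unpassed, and the error is at least $bL\Delta/(C2^s)$. Since $\OPT\le2L\Delta/2^s$, the theorem follows. \qed

\end{document}
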